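# Ghost Calls: When Can an SMT Verifier Find Every Equational Proof?

Claude

*Autonomous unpublished manuscript*

## Abstract

Refinement reflection lets programmers prove facts about recursive functions by chains of SMT-checked equations. Its proof search, PLE, was stated to terminate on inhabited hypotheses and to succeed whenever such a chain exists. We show that the second claim is false, because a chain may pass through *ghost calls* that no unfolding of the goal produces. We then determine when any sound algorithm can give both guarantees. Consider first-order integer programs with linear lexicographic termination metrics, over linear arithmetic extended by finitely many Presburger-definable operations. Such an algorithm exists if and only if every operation is affine. In the affine case we give one that unrolls definitions, decides when to stop by inspecting a nonstandard countermodel, and terminates even on uninhabited hypotheses. With any non-affine operation, such as `max` or `mod 2`, none exists, even for one fixed program that does not use the operation. Nor does one exist for linear programs that are merely total, or for structural recursion over SMT lists.

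## 1 Introduction

An SMT-based verifier must decide how far to unfold the recursive functions in a goal. One policy fixes a depth in advance [Amin et al. 2014]. The verifier then stops, but its failure says nothing about greater depths. Another policy unfolds without bound [Suter et al. 2011; Murali et al. 2026]. The verifier then proves more, but may run forever.

Vazou et al. [2018] proposed a third policy, *Proof by Logical Evaluation* (PLE), which unfolds a call only when the hypotheses determine its branch. They define *equational proofs*, which model the calculations that Liquid Haskell users write by hand. They state that PLE is sound, that it terminates when the hypotheses have a concrete solution, and that it succeeds whenever an equational proof exists. We call an algorithm with these three properties a *complete verifier*. Later accounts repeat the completeness claim [Jhala and Vazou 2021, §10.5; Murali et al. 2026, §6.5].

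However, PLE sees only the calls in the query and those obtained by unfolding them, whereas the author of a proof may write down any term. We call the additional calls *ghost calls*, and ask whether a terminating verifier can make up for them. We make three contributions.

**1. Incompleteness of PLE.** A two-line proof about the Fibonacci function refutes the completeness theorem of Vazou et al. [2018, Theorem 6.10] as published (§2.1). It does not affect their soundness and termination theorems.

**2. Impossibility.** The gap cannot be closed by a better algorithm. Total programs over linear integer arithmetic have no complete verifier, and neither do structurally recursive programs over SMT lists. Even integer programs with linear termination metrics have none, once the terms in a proof may use a non-affine Presburger-definable operation (§4).

**3. Complete Verification.** For first-order integer programs with linear lexicographic metrics and affine operations, we give a complete verifier, *Generic Unfolding*. It allows mutual and nested recursion, as in Ackermann's function, and arbitrary Presburger tests in guards and hypotheses. It terminates on all hypotheses, so it does not need the transparency assumption made for PLE (§5).

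The last two contributions combine into a dichotomy over all finite sets of Presburger-definable operations (Theorem 3.3).

## 2 Overview

### 2.1 Proofs That PLE Misses

Consider these definitions.

```haskell
fib n | n <= 0 = 0
      | n == 1 = 1
      | n >  1 = fib (n-1) + fib (n-2)

test x y | x == 0 && y /= 0 = 1
         | otherwise        = 0
```

**Ghost Calls Split Cases.** Under the hypothesis $0\le x\le 1$, the following is an equational proof.

```haskell
fib x + fib (1-x)  =.  fib 0 + fib 1  =.  1
```

The first equation holds even if `fib` is uninterpreted, as $x$ is $0$ or $1$. The second unfolds two calls whose guards are true. PLE examines only `fib x` and `fib (1-x)`. The hypothesis implies no guard of either call, so PLE adds no equation and returns false.

The faulty step in the published argument is the Congruence Lemma [Vazou et al. 2018, Lemma 6.6]. It says that each call on the right of an SMT-valid equation has the same arguments, provably, as a call on the left or in the hypotheses. Here `fib 0` equals one of two earlier calls, but which one depends on $x$.

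**Ghost Calls Enable Guards.** PLE is also stuck on `test x (fib x) = 0`, with no hypotheses at all. Yet the ghost call `test x (fib x - fib 0)` can be unfolded, since congruence alone shows that its second argument is $0$ when $x=0$. Unfolding `fib 0` then completes the proof.

### 2.2 From Ghost Calls to Unbounded Search

Let $r(x)$ run a machine with a budget of $x$ steps, returning $1$ if it rejects and $0$ otherwise. Assume $0\le x$ and $0\le r(x)\le 1$, and take the goal $r(x)=0$. If the machine rejects, the goal is false.

Suppose that it accepts after $h$ steps. Unfolding would prove the goal if we knew that $x>h$. With `mod 2` in the logic, we can instead use the ghost argument

$$t \;=\; x+(h+1)\sum_{j=0}^{h}\big((r(x)-r(j)+1)\bmod 2\big).$$

The solver can prove $t>h$: if $x\le h$, then $x$ equals some $j$, and that summand is $1$. So $r(t)$ unfolds to $0$, as does each $r(j)$. If $r(x)$ were $1$, every summand would vanish, giving $t=x$ and hence $r(x)=0$. This proves the goal. A complete verifier would therefore separate accepting machines from rejecting ones.

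### 2.3 Knowing When to Stop

With affine operations only, no such trick is available. Consider the goal $0\le \mathsf{fib}(x)$ under $5\le x$. At every unrolling depth there are countermodels with arbitrarily large $x$. We summarize a family of them by one *generic* countermodel, in which $x$ is infinite.

The metrics $x, x-1, x-2,\dots$ of the recursive calls now descend forever, but the hypothesis certifies non-negativity only as far as $x-5$. We prove that certified descent is well-founded, and that every unfolding in an equational proof respects it, whatever ghost calls appear in the arguments. Once the unrolling is deeper than every certified descent, no equational proof can exist. Here the algorithm stops by depth $6$.

## 3 Equational Proofs and Complete Verifiers

### 3.1 Syntax

**Terms & Predicates.** Fix a finite set $\Omega$ of *primitives*, which are total functions on the integers definable in Presburger arithmetic. Terms are

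$$t ::= x \mid n \mid t+t \mid t-t \mid \omega(\bar t) \mid f(\bar t)\qquad(n\in\mathbb Z,\ \omega\in\Omega).$$

A term $f(\bar t)$ is a *call*. Terms, predicates and programs are *linear* if they contain no primitive; they may contain calls. A *predicate* is a Presburger formula with terms substituted for its free variables. Our impossibility proofs use only Boolean combinations of $=$ and $<$.

An *interpretation* assigns integers to variables and arbitrary functions to the symbols $f$. For a finite set $\Phi$ of predicates, $\Phi\models p$ means that every interpretation satisfying $\Phi$ satisfies $p$. This is SMT validity, and it is decidable.

**Programs.** A program $\Psi$ gives each of finitely many symbols a guarded definition $f(\bar x)=\langle p_i\Rightarrow b_i\rangle_i$ in the variables $\bar x$. Exactly one guard $p_i$ must hold in each interpretation. We write $s[\bar t]$ for $s$ with $\bar t$ substituted for $\bar x$. A program is *total* if call-by-value evaluation terminates on all integer arguments.

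**Termination Metrics.** For tuples of terms, let $\bar u<_{\rm lex}\bar v$ be the predicate saying that $\bar u$ and $\bar v$ differ, and that $0\le u_j<v_j$ at the first position $j$ where they do.

A program is *ranked* if each $f$ comes with a tuple $\mu_f(\bar x)$ of call-free linear terms, all tuples having the same length $d$. For every call $g(\bar s)$ in the definition of $f$ we require:

- $\models \mu_g(\bar s)<_{\rm lex}\mu_f(\bar x)$, if the call is in a guard;
- $p_i\models \mu_g(\bar s)<_{\rm lex}\mu_f(\bar x)$, if the call is in $b_i$.

This is the metric check of Vazou et al. [2014], restricted to linear metrics and with calls left uninterpreted. Ranked programs are total, by induction on the metric.

### 3.2 Equational Proofs

A *query* $(\Psi,\Phi,p)$ consists of a total program, a finite set of hypotheses, and a goal $t_1\bowtie t_2$, where $\bowtie$ is a comparison. Read each $f$ as the function that $\Psi$ computes. The query is *inhabited* if some values of the variables then satisfy $\Phi$, and *true* if all such values satisfy $p$.

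An *instance* is an equation $f(\bar t)=b_i[\bar t]$. It is *enabled* if $\Phi\models p_i[\bar t]$. There is a *link* from $t$ to $t'$ if $\Phi\cup E\models t=t'$, where $E$ consists of the enabled instances whose left sides occur in $\Phi$ or $t$.

An *equational proof* of $t_1\bowtie t_2$ is a pair of chains of links, from $t_1$ to some $t_1'$ and from $t_2$ to some $t_2'$, with $\Phi\models t_1'\bowtie t_2'$. These are the rules Eq-Refl, Eq-Trans and Eq-Proof of Vazou et al. [2018, §6.2], with the fresh variable of Eq-Trans eliminated.

**Lemma 3.1 (Ghost Calls).** *If $p$ has an equational proof, then $\Phi\cup E\models p$ for some finite set $E$ of enabled instances. The converse holds when $p$ is an equation.*

*Proof.* For the first claim, collect the instances used by the links. For the converse, let $s$ be the sum of the left sides of $E$. There are links from $t_1$ to $t_1+(s-s)$, and from that term to $t_2$. ∎

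### 3.3 The Dichotomy

**Definition 3.2 (Complete Verifier).** A *complete verifier* for a class of programs is an algorithm that, on each inhabited query about a program in the class,

1. halts,
2. returns true only if the query is true, and
3. returns true if the query has an equational proof.

**Theorem 3.3 (Dichotomy).** *Let $\Omega$ be a finite set of Presburger-definable primitives. The ranked programs over $\Omega$ have a complete verifier if and only if every member of $\Omega$ is affine. When one exists, there is one that meets all three conditions on uninhabited queries too.*

Necessity is Theorem 4.3. For sufficiency, an affine primitive has integer coefficients, so it abbreviates a linear term. We may therefore take $\Omega=\emptyset$ and apply Theorems 5.3, 5.6 and 5.7. Proofs not given in the text are in the appendices.

## 4 Impossibility

### 4.1 A Bounded Interpreter

There are disjoint recursively enumerable sets $A,B$ such that no decidable set contains $A$ and avoids $B$ [Kleene 1952]. Fix a deterministic counter machine that accepts exactly $A$ and rejects exactly $B$ [Minsky 1967]. To exclude a complete verifier, it suffices to compute from each input $e$ an inhabited query that is equationally provable if $e\in A$ and false if $e\in B$.

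A configuration $\kappa$ is a tuple of integers, holding the state and the counters. Each transition $\delta$ has a linear test and a linear update. Define

$$
\mathsf{run}(n,z,\kappa)=
\begin{cases}
z & n>0,\ \kappa\text{ is accepting}\\
1 & n>0,\ \kappa\text{ is rejecting}\\
\mathsf{run}(n-1,z,\delta(\kappa)) & n>0,\ \delta\text{ applies to }\kappa\\
0 & \text{otherwise,}
\end{cases}
$$

with one recursive clause for each $\delta$. This program is linear, and it is ranked by $n$.

Let $\kappa^0,\kappa^1,\dots$ be the configurations on input $e$, written as numerals. Put

$$r(t)=\mathsf{run}(t,0,\kappa^0),\qquad o(t)=\mathsf{run}(t,2,\kappa^0),\qquad \Phi_e=\{0\le x,\ 0\le r(x),\ r(x)\le 1\}.$$

Every $x\ge 0$ inhabits $\Phi_e$. If $e\in B$, then $r(x)=1$ for all large $x$.

**Lemma 4.1 (Unrolling).** *Suppose that $\kappa^h$ is accepting. Each of the following equations is entailed by finitely many instances enabled under $\Phi_e$:*

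1. *$r(j)=0$ and $o(j)=0$ for $0\le j\le h$, and $o(h+1)=2$;*
2. *$r(t)=0$, for any term $t$ with $\Phi_e\models t>h$.*

### 4.2 Non-Affine Primitives

A *switch* is a call-free term $\gamma(y)$ such that $\gamma(0)>0$, $\gamma(1)=0$, and $\gamma(y)\ge0$ for every integer $y$. Examples are $(y+1)\bmod 2$ and $\max(1-y,0)$. The argument of §2.2 needs only a switch.

**Lemma 4.2 (Switch).** *If some primitive in $\Omega$ is not affine, then there is a switch over $\Omega$.*

**Theorem 4.3 (Non-Affine Primitives).** *If some primitive in $\Omega$ is not affine, then the ranked program $\mathsf{run}$ has no complete verifier, even for linear hypotheses and goals.*

The primitive occurs only in the intermediate terms of the proofs. Banning it from programs and specifications therefore does not help.

### 4.3 Total Programs and Datatypes

The termination theorem for PLE assumes totality of the program. Under that assumption alone, the obstruction appears without any primitives.

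**Theorem 4.4 (Total Programs).** *For $\Omega=\emptyset$, there is a total program with no complete verifier.*

It also appears if we add the SMT datatype of lists, with constructors, testers and selectors. The solver then knows that $l=\mathsf{nil}$ or $l=\mathsf{cons}(\mathsf{hd}\,l,\mathsf{tl}\,l)$, so two ghost calls simulate a pattern match on $l$.

**Theorem 4.5 (Lists).** *Over linear arithmetic with SMT lists, there is a structurally recursive program with no complete verifier, even for queries without hypotheses.*

## 5 Complete Verification: Generic Unfolding

Throughout this section, $\Omega=\emptyset$ and $\Psi$ is ranked. Predicates may still test parity or any other Presburger property, and `max` may still be defined as a function of the program.

### 5.1 Algorithm

**Atoms & Forms.** An *atom* is a variable or a call. For a finite set $C$ of predicates, $\mathrm{At}(C)$ is the set of atoms that occur in $C$ at any depth. A *form* over a finite set $X$ of atoms is a formal expression $a_0+\sum_{w\in X}a_w w$ with integer coefficients. The forms over $X$ make up a free abelian group of finite rank, so every subgroup is finitely generated.

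**Nonstandard Interpretations.** We now allow interpretations to take values in any model $\mathcal N$ of Presburger arithmetic. Those over $\mathbb Z$ are *standard*. We write $t^J$ for the value of $t$ in $J$, and $\mathrm{Rel}_X(J)$ for the group of forms over $X$ that vanish in $J$.

Treat the atoms of $C$ as unknowns. Conjoin to $C$ the condition $\bar s=\bar s'\Rightarrow f(\bar s)=f(\bar s')$ for each pair of its calls to the same function [Ackermann 1954]. The result is a Presburger formula $\theta_C$. Its solutions in any $\mathcal N$ are exactly the values that models of $C$ over $\mathcal N$ give to $\mathrm{At}(C)$.

Satisfiability of $C$ therefore does not depend on $\mathcal N$, and every entailment $\Phi\models p$ holds for nonstandard interpretations too. We call this fact *transfer*.

**Lemma 5.1 (Generic Models).** *Let $X=\mathrm{At}(C)$. One can compute a finite set $\mathrm{Gen}(C)$ of models of $C$ with the following properties.*

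1. *For each model $J$ of $C$, some $G\in\mathrm{Gen}(C)$ has $\mathrm{Rel}_X(G)\subseteq\mathrm{Rel}_X(J)$.*
2. *In each $G\in\mathrm{Gen}(C)$, the values of terms are computable integer vectors, added componentwise.*

**Certified Descent.** Let $U=\mathrm{At}(\Phi)$, let $J$ be a model of $\Phi$ over $\mathcal N$, and let $R=\mathrm{Rel}_U(J)$. Write $\Phi_R$ for $\Phi$ together with the equations $\ell=0$, for $\ell$ in a finite generating set of $R$.

For $a',a\in\mathcal N$, write $a'\sqsubset_J a$ if $a'\ne a$ and there are forms $\ell',\ell$ over $U$, with values $a',a$ in $J$, such that

$$\Phi_R\ \models\ \ell'=\ell\ \lor\ 0\le \ell'<\ell. \tag{$*$}$$

The choice of forms does not matter, since two choices differ by an element of $R$. For tuples in $\mathcal N^d$, write $\bar a'\prec_J\bar a$ if they differ and $a'_j\sqsubset_J a_j$ at the first position $j$ where they do. Both relations depend only on the values that $J$ gives to $U$.

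**Lemma 5.2 (Well-Foundedness).** *For every model $J$ of $\Phi$, the relation $\prec_J$ is well-founded.*

**Paths & Unrolling.** The *children* of a call $f(\bar t)$ are the calls $g(\bar s[\bar t])$, where $g(\bar s)$ occurs in the definition of $f$. A *path* of length $n$ is a sequence $w_0,\dots,w_n$ in which $w_0$ is a call in $\Phi$ or $p$, and each $w_{i+1}$ is a child of $w_i$.

Write $\mu(f(\bar t))$ for $\mu_f(\bar t)$. A path is *$J$-descending* if $\mu(w_{i+1})^J\prec_J\mu(w_i)^J$ for all $i<n$. Define

$$
\begin{aligned}
\mathrm{Def}(f(\bar t))&=\textstyle\bigwedge_i\big(p_i[\bar t]\Rightarrow f(\bar t)=b_i[\bar t]\big),\\
F_k&=\Phi\cup\{\lnot p\}\cup\{\mathrm{Def}(w)\mid w\text{ ends a path of length}<k\}.
\end{aligned}
$$

**The Algorithm.** Generic Unfolding is ordinary unrolling with one additional exit.

```
GU(Ψ, Φ, p):
  for k = 0, 1, 2, ...
    if F_k is unsatisfiable:
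      return true
    if some G in Gen(F_k) has no G-descending path of length k:
      return false
```

Each iteration is effective. There are finitely many paths of length $k$. By Lemma 5.1(2), integer linear algebra computes generators of $R$, and finds $\ell',\ell$ or shows that they do not exist. Condition $(*)$ is then one SMT query.

**Theorem 5.3 (Soundness).** *If GU returns true, then the query is true.*

*Proof.* The functions computed by $\Psi$ satisfy every $\mathrm{Def}(w)$. A counterexample to the query would therefore satisfy every $F_k$. ∎

### 5.2 Completeness

**Challenge: Arbitrary Arguments.** When GU returns false, it has seen only finitely many calls. We must exclude proofs that use any others. Their arguments may contain further ghost calls, and their guards may be valid because of congruences between those calls, as in §2.1.

**Solution: One Order for All Terms.** The next lemma shows that $\prec_J$, although defined from the atoms of $\Phi$ alone, captures every provable decrease.

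**Lemma 5.4 (Descent).** *Let $\bar u,\bar v$ be $d$-tuples of linear terms, containing any calls and variables. If $\Phi\models\bar u<_{\rm lex}\bar v$, then $\bar u^J\prec_J\bar v^J$ for every model $J$ of $\Phi$.*

This is where linearity is essential. A linear term that depends on an unconstrained call can be made negative, so it cannot be the decreasing component of a metric. A switch evades exactly this argument.

We can now use recursion along $\prec_J$ to repair a countermodel at all enabled calls simultaneously.

**Lemma 5.5 (Extension).** *If a model $J$ of $F_k$ has no $J$-descending path of length $k$, then some interpretation satisfies $\Phi$, $\lnot p$, and every enabled instance.*

**Theorem 5.6 (Completeness).** *If GU returns false, then the query has no equational proof.*

*Proof.* By Lemma 5.5 and transfer, no finite set of enabled instances entails $p$ under $\Phi$. Apply Lemma 3.1. ∎

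### 5.3 GU Terminates

Deeper unrolling can force new relations among the atoms of $\Phi$, and these can certify longer descents. But the relations over a fixed finite set of atoms can grow only finitely often. An infinite run would thus have a limit model, and Lemma 5.2 for that model would force the second exit.

**Theorem 5.7 (Termination).** *GU halts on every linear query about a ranked program, inhabited or not.*

### 5.4 No Verifier Is Exact

Definition 3.2 lets a verifier accept true queries that have no equational proof. This freedom is necessary.

**Theorem 5.8 (Undecidability).** *For $\Omega=\emptyset$, it is undecidable whether an inhabited query has an equational proof, even if its program consists of one non-recursive definition.*

So undecidability of proof search does not explain the dichotomy. In the affine case, the provable queries form an undecidable set that lies inside a decidable set of true queries. In the non-affine case, there is no such decidable set.

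## 6 Related Work

**Unfolding with SMT.** The notion of equational proof, and the aim of pairing completeness with termination, are due to Vazou et al. [2018]. The unrolling loop of GU follows Suter et al. [2011]. Our addition is its second exit.

The closest later work is by Murali et al. [2026], which is related to earlier results of Löding et al. [2018] on natural proofs. Murali et al. prove that unrolling is a complete semi-decision procedure for the first-order consequences of provably acyclic definitions, and that this consequence problem is undecidable. They explain failed proofs by nonstandard models, an idea that we use. They also give a goal that PLE misses, but regard PLE as complete for equational proofs. Our lower bounds concern a weaker proof system than theirs, and they exclude every sound terminating algorithm that covers it. Our upper bound gives termination on unprovable goals.

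**Stopping Rules.** Finite instantiation decides validity for suitable catamorphisms [Suter et al. 2010; Pham et al. 2016] and for local theory extensions [Bansal et al. 2015]. For ranked linear programs, truth is undecidable (§4.1), so our guarantee is relative to a proof system. Elad et al. [2024] also use finitely represented infinite countermodels to explain failed verification, for formulas with quantifiers.

**Linear Arithmetic.** Our first example uses the classical non-convexity of integer arithmetic [Nelson and Oppen 1979]. The stabilization of affine relations in our termination proof is familiar from Karr [1976].

## 7 Conclusions and Future Work

For ranked first-order integer programs over Presburger-definable primitives, a sound terminating verifier can cover every equational proof exactly when the primitives are affine. A non-affine operation is harmless in a test or as a defined function, but rules out such a verifier when it is a built-in term constructor.

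We have not implemented GU, and we give no bound on its running time. We also do not claim that it proves everything PLE does, since PLE checks guards against the instances it has accumulated. On inhabited queries one can run both. It remains to treat higher-order programs, and to find restrictions on ghost calls that keep useful proofs over datatypes while admitting a complete verifier.

## A Proofs for Impossibility

**Proof of Lemma 4.1.** A call to $\mathsf{run}$ with constant arguments has a valid guard. Enabled instances can therefore replay any concrete evaluation, which gives (1).

For (2), we have $\Phi_e\models t-i>0$ for $0\le i\le h$, so the call $\mathsf{run}(t-i,0,\kappa^i)$ has an enabled instance. For $i<h$, it equates this call with $\mathsf{run}(t-i-1,0,\kappa^{i+1})$. For $i=h$, it equates the call with $0$. ∎

**Proof of Lemma 4.2.** Let $\omega\in\Omega$ be non-affine.

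*A non-affine unary term.* Suppose that $\omega(\bar a+\bar u)+\omega(\bar a-\bar u)=2\omega(\bar a)$ for all integer vectors $\bar a,\bar u$. Then $\varphi=\omega-\omega(\bar 0)$ satisfies $\varphi(2\bar a)=2\varphi(\bar a)$ and $\varphi(2\bar a)+\varphi(2\bar b)=2\varphi(\bar a+\bar b)$. So $\varphi$ is additive and $\omega$ is affine, a contradiction. Hence some term $g(y)=\omega(\bar a+y\bar u)$ has $g(1)+g(-1)\ne 2g(0)$.

*A bounded non-constant term.* We use a standard consequence of semilinearity [Ginsburg and Spanier 1966]. Since $g$ is Presburger-definable, $\mathbb Z$ splits into finitely many sets on each of which $g$ is affine with rational coefficients, and each set is eventually periodic in both directions.

Let $m>0$ be a common period, and put $\Delta(y)=g(y+m)-g(y)$. For large $|y|$, the value $\Delta(y)$ is $m$ times one of finitely many slopes, so $\Delta$ is bounded. If $\Delta$ is non-constant, let $\beta=\Delta$. If it is the constant $c$, let $\beta(y)=m\,g(y)-c\,y$. This function is periodic, and it is non-constant because $g(1)+g(-1)\ne2g(0)$.

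*A switch.* As $\beta$ is bounded and non-constant, there are adjacent integers $y_0,y_1$ with $\beta(y_0)=\min\beta<\beta(y_1)$. Take $\gamma(y)=\beta(y_1+(y_0-y_1)y)-\beta(y_0)$. ∎

**Proof of Theorem 4.3.** Use the hypotheses $\Phi_e$ and the goal $r(x)=0$, which is false if $e\in B$. If $e\in A$, let $\kappa^h$ be accepting, let $\gamma$ be a switch, and put

$$t=x+(h+1)\sum_{j=0}^h\gamma\big(r(x)-r(j)\big).$$

Consider any interpretation satisfying $\Phi_e$. All the summands are non-negative. Either $x>h$, or $x=j$ for some $0\le j\le h$, and then that summand is $\gamma(0)\ge1$. Thus $\Phi_e\models t>h$.

By Lemma 4.1, finitely many enabled instances entail $r(t)=0$ and $r(j)=0$ for $0\le j\le h$. In a model of these instances and $\Phi_e$, the value $r(x)=1$ would give $t=x$, and hence $r(x)=0$. So $r(x)=0$ in every such model, and Lemma 3.1 gives an equational proof. ∎

**Proof of Theorem 4.4.** Add to $\mathsf{run}$ the definition

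$$
\mathsf{seek}(x,i,a,b,\kappa)=
\begin{cases}
\mathsf{seek}\big(x,i+1,\mathsf{run}(x,0,\kappa),\mathsf{run}(i,2,\kappa),\kappa\big) & a=1,\ b=0\\
1 & a=1,\ b=1\\
0&\text{otherwise.}
\end{cases}
$$

This function is total. After one recursive call, $a=\mathsf{run}(x,0,\kappa)$. If that is not $1$, the recursion stops. If it is $1$, the machine rejects from $\kappa$. Then $\mathsf{run}(i,2,\kappa)=1$ for all $i\ge x$, and again the recursion stops.

Use the hypotheses $\Phi_e$ and the goal $\mathsf{seek}(x,0,r(x),0,\kappa^0)=0$. If $e\in B$, the left side is $1$ for large $x$. If $\kappa^h$ is accepting, take the instances of Lemma 4.1(1) together with the enabled instances

$$
\begin{aligned}
\mathsf{seek}(x,0,0,0,\kappa^0)&=0,\\
\mathsf{seek}(x,i,1,0,\kappa^0)&=\mathsf{seek}(x,i+1,r(x),o(i),\kappa^0)\qquad(0\le i\le h+1),\\
\mathsf{seek}(x,h+2,1,2,\kappa^0)&=0.
\end{aligned}
$$

The first gives the goal when $r(x)=0$, and the others give it when $r(x)=1$. Apply Lemma 3.1. ∎

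**Proof of Theorem 4.5.** In $\mathsf{run}$, replace $n$ by a list $l$, the test $n>0$ by $\mathsf{isCons}\,l$, and $n-1$ by $\mathsf{tl}\,l$. Take the goal $\mathsf{run}(l,0,\kappa^0)=0$. If $e\in B$, it fails for long lists.

If $\kappa^h$ is accepting, put $l_i=\mathsf{tl}^i\,l$. For $0\le i\le h$, the calls

$$\mathsf{run}(\mathsf{nil},0,\kappa^i)\qquad\text{and}\qquad\mathsf{run}(\mathsf{cons}(\mathsf{hd}\,l_i,\mathsf{tl}\,l_i),0,\kappa^i)$$

have enabled instances, and $l_i$ equals one of their list arguments. These instances entail that $\mathsf{run}(l_i,0,\kappa^i)$ is either $0$ or, if $i<h$, equal to $\mathsf{run}(l_{i+1},0,\kappa^{i+1})$. Downward induction on $i$ gives the goal. All calls are integer-valued, so the proof of Lemma 3.1 applies unchanged. ∎

## B Proofs for Generic Unfolding

Let $\mathcal N_m=\mathbb Q^m\times\mathbb Z$, ordered lexicographically, with $1=(0,\dots,0,1)$. This is a discretely ordered abelian group that has division with remainder by each positive integer. It is therefore a model of Presburger arithmetic. Its first $m$ unit vectors $\eta_1,\dots,\eta_m$ exceed every integer, and together with $1$ they are linearly independent.

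**Proof of Lemma 5.1.** The integer solutions of a Presburger formula are, effectively, a finite union of sets

$$\{\bar b+\lambda_1\bar q_1+\dots+\lambda_m\bar q_m\mid \lambda_1,\dots,\lambda_m\in\mathbb N\}$$

with integer vectors $\bar b,\bar q_i$ [Ginsburg and Spanier 1966, applied in each orthant]. Decompose $\theta_C$ in this way. The correctness of the decomposition is a Presburger sentence. It therefore holds in every $\mathcal N$, with the $\lambda_i$ ranging over the non-negative elements of $\mathcal N$.

For each set in the union, the vector $\bar b+\sum_i\eta_i\bar q_i$ thus solves $\theta_C$ in $\mathcal N_m$. Let $G$ give these values to $X$, and give $0$ to all other variables and function entries. Let $\mathrm{Gen}(C)$ consist of these interpretations. The values of terms in $G$ are computable and lie in $\mathbb Z^{m+1}$, which proves (2).

Any model $J$ of $C$ gives $X$ the values $\bar b+\sum_i\lambda_i\bar q_i$ for one of the sets. Suppose that a form vanishes in the corresponding $G$. By linear independence, it vanishes at $\bar b$ and its homogeneous part vanishes at each $\bar q_i$. So it vanishes in $J$, which proves (1). ∎

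**Proof of Lemma 5.2.** Consider the vectors $(1,(w^I)_{w\in U})$, for standard models $I$ of $\Phi_R$. Choose finitely many such models $I_1,\dots,I_n$ whose vectors span all the others over $\mathbb Q$. A form over $U$ that vanishes in each $I_i$ vanishes in every standard model of $\Phi_R$. By transfer it vanishes in $J$, so it belongs to $R$.

If $a=\ell^J$ for a form $\ell$ over $U$, define

$$\|a\|=\sum_{i=1}^n\max(0,\ell^{I_i})\in\mathbb N.$$

This does not depend on $\ell$, because $R$ vanishes in each $I_i$.

Suppose that $\ell',\ell$ witness $a'\sqsubset_J a$. By $(*)$, each $I_i$ satisfies $\ell'=\ell$ or $0\le\ell'<\ell$. Since $\ell-\ell'\notin R$, the second case occurs for some $i$. Hence $\|a'\|<\|a\|$. So $\sqsubset_J$ is well-founded, and so is its lexicographic power $\prec_J$. ∎

**Proof of Lemma 5.4.** Let $J$ take values in $\mathcal N$, let $R=\mathrm{Rel}_U(J)$, and let $X$ be the set of atoms of $\Phi,\bar u,\bar v$.

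*Step 1: Identify the calls that $R$ forces to be equal.* We construct a set $Y\subseteq X\setminus U$ and, for each term $t$ with atoms in $X$, a form $\hat t$ over $U\cup Y$. The map $t\mapsto\hat t$ preserves numerals, $+$ and $-$, and $\hat w=w$ for $w\in U$.

Start with $Y=\emptyset$, and process the atoms $w\in X\setminus U$ in order of increasing size.

- If $w=f(\bar s)$, and some call $f(\bar s')$ already in $U\cup Y$ has $\hat s_i-\hat s'_i\in R$ for all $i$, let $\hat w$ be that call.
- Otherwise, add $w$ to $Y$ and let $\hat w=w$.

Induction along the construction, using congruence, gives

$$t^I=\hat t^{\,I}\quad\text{for every model } I \text{ of }\Phi_R. \tag{1}$$

*Step 2: Push the atoms of $Y$ in opposite directions.* Let $L$ be the finite set consisting of the forms $\hat u_i$, $\hat v_i$ and $\hat u_i-\hat v_i$, and the forms $\hat s_i-\hat s_i'$ for calls $f(\bar s),f(\bar s')\in U\cup Y$. Write each $\ell\in L$ as $\ell_U+\ell_Y$, where $\ell_U$ is a form over $U$ and $\ell_Y$ is homogeneous over $Y$.

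Choose integers $(n_y)_{y\in Y}$ at which no nonzero $\ell_Y$ vanishes. Choose $\Lambda\in\mathcal N$ greater than every $|\ell_U^J|$. For $\sigma=\pm1$, let $V_\sigma$ evaluate forms by sending each $w\in U$ to $w^J$ and each $y\in Y$ to $\sigma n_y\Lambda$. For $\ell\in L$ we then have:

$$\text{if }\ell_Y\ne0,\text{ then }V_{1}(\ell)\text{ and }V_{-1}(\ell)\text{ are nonzero and of opposite signs;} \tag{2}$$

$$V_\sigma(\ell)=0\text{ if and only if }\ell\in R. \tag{3}$$

*Step 3: Realize these values.* Define an interpretation $J_\sigma$ as follows. Each variable $w\in U\cup Y$ gets the value $V_\sigma(w)$. For each call $w=f(\bar s)\in U\cup Y$, the function $f$ maps the tuple $(V_\sigma(\hat s_i))_i$ to $V_\sigma(w)$. All other values are $0$.

These requirements are consistent. Suppose that two distinct calls $f(\bar s),f(\bar s')\in U\cup Y$ give the same tuple. Then each $\hat s_i-\hat s'_i$ lies in $R$, by (3). By the construction of $Y$, both calls lie in $U$. They have equal arguments in $J$, and hence equal values.

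Induction on terms gives $t^{J_\sigma}=V_\sigma(\hat t)$. For a call outside $U\cup Y$, this uses the fact that $V_\sigma$ vanishes on $R$. In particular, $J_\sigma$ agrees with $J$ on $U$. So it satisfies $\Phi$ and, by transfer, $\bar u<_{\rm lex}\bar v$.

*Step 4: Read off the descent.* By (3), the first position at which $\bar u$ and $\bar v$ differ in $J_\sigma$ is the first $j$ with $\hat u_j-\hat v_j\notin R$. It is the same for both signs. Thus $0\le V_\sigma(\hat u_j)<V_\sigma(\hat v_j)$ for both signs, and (2) shows that $\hat u_j$ and $\hat v_j$ are forms over $U$.

By (1), every model of $\Phi_R$ satisfies $u_i=v_i$ for $i<j$. It also satisfies $\bar u<_{\rm lex}\bar v$, and therefore $\hat u_j=\hat v_j\lor 0\le\hat u_j<\hat v_j$. This is condition $(*)$.

Finally, $J$ is a model of $\Phi_R$, and $\hat u_j-\hat v_j\notin R$. So $\bar u^J$ and $\bar v^J$ first differ at position $j$, and $u_j^J\sqsubset_J v_j^J$. ∎

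**Proof of Lemma 5.5.** We define an interpretation $K$ over the same $\mathcal N$ as $J$, with the same values for the variables. We define $f^K(\bar a)$ by recursion on $\rho=\mu_f(\bar a)$ along $\prec_J$, which Lemma 5.2 permits. Let $K_\rho$ interpret the function symbols by

$$g^{K_\rho}(\bar c)=\begin{cases}g^K(\bar c)&\text{if }\mu_g(\bar c)\prec_J\rho,\\ g^J(\bar c)&\text{otherwise.}\end{cases}$$

By transfer, exactly one guard $p_i$ of $f$ holds at $\bar a$ in $K_\rho$. Let $f^K(\bar a)$ be the value of $b_i$ at $\bar a$ in $K_\rho$.

*$K$ preserves the countermodel.* We claim that $f^K(\bar t^J)=w^J$ whenever $w=f(\bar t)$ ends a $J$-descending path. Put $\bar a=\bar t^J$, and argue by induction on $\rho=\mu_f(\bar a)$.

An inner induction shows that each subterm $s$ of the definition of $f$ has the value $s[\bar t]^J$ at $\bar a$ in $K_\rho$. The only nontrivial case is a call $g(\bar s)$, whose arguments have the values $\bar c=\bar s[\bar t]^J$.

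- If $\mu_g(\bar c)\prec_J\rho$, then the child $g(\bar s[\bar t])$ extends the descending path. The outer induction hypothesis gives $g^K(\bar c)=g^J(\bar c)$.
- Otherwise, $K_\rho$ uses $g^J(\bar c)$ by definition.

So the guard $p_i$ selected in $K_\rho$ is the one for which $J$ satisfies $p_i[\bar t]$, and $f^K(\bar a)=b_i[\bar t]^J$. Every descending path has length less than $k$, so $J$ satisfies $\mathrm{Def}(w)$. This proves the claim.

Each call in $\Phi$ or $p$ is a descending path of length $0$. By induction on terms, $K$ and $J$ agree on all subterms of $\Phi$ and $p$. Hence $K$ satisfies $\Phi$ and $\lnot p$, and $\prec_K$ equals $\prec_J$.

*$K$ satisfies every enabled instance.* Suppose that $\Phi\models p_i[\bar t]$, for any terms $\bar t$. Put $\bar a=\bar t^K$ and $\rho=\mu_f(\bar a)$. Since $\Psi$ is ranked, each call $g(\bar s)$ in $p_i$ or $b_i$ satisfies

$$\Phi\models\mu_g(\bar s[\bar t])<_{\rm lex}\mu_f(\bar t).$$

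Lemma 5.4, applied to $K$, gives $\mu_g(\bar s[\bar t]^K)\prec_J\rho$. So $K_\rho$ and $K$ agree on $g$ at $\bar s[\bar t]^K$.

By induction, each subterm $s$ of $p_i$ or $b_i$ has the value $s[\bar t]^K$ at $\bar a$ in $K_\rho$. Since $K$ satisfies $p_i[\bar t]$, the selected guard is $p_i$. Therefore $f^K(\bar a)=b_i[\bar t]^K$. ∎

**Proof of Theorem 5.7.** Suppose that GU runs forever, and put $X_k=\mathrm{At}(F_k)$. Each $\mathrm{Gen}(F_k)$ is finite and nonempty, and $F_k\subseteq F_{k+1}$. By Lemma 5.1(1) and König's lemma, there are $G_k\in\mathrm{Gen}(F_k)$ with

$$\mathrm{Rel}_{X_k}(G_k)\subseteq\mathrm{Rel}_{X_k}(G_{k+1})\quad\text{for all }k.$$

So for each $n$, the groups $\mathrm{Rel}_{X_n}(G_k)$ with $k\ge n$ form an ascending chain. Its union is finitely generated, so the chain is eventually constant.

Let $J$ be a nonprincipal ultraproduct of the $G_k$. By Łoś's theorem, $J$ takes values in a model of Presburger arithmetic and satisfies $\Phi$. Moreover, for each $n$,

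$$\mathrm{Rel}_{X_n}(J)=\mathrm{Rel}_{X_n}(G_k)\quad\text{for all large }k. \tag{4}$$

The paths form a finitely branching forest with finitely many roots. By Lemma 5.2 and König's lemma, there is an $n$ such that no path of length $n$ is $J$-descending.

The set $X_n$ contains $U$ and all atoms of the calls on paths of length $n$. Whether such a path is $I$-descending, for a model $I$ of $\Phi$, therefore depends only on $\mathrm{Rel}_{X_n}(I)$. Indeed, this group determines which metric components are equal, which forms over $U$ represent them, and the group $R$ in $(*)$.

By (4), some $G_k$ with $k\ge n$ has no descending path of length $n$, and hence none of length $k$. So GU returns false in iteration $k$, a contradiction. ∎

**Proof of Theorem 5.8.** By Matiyasevich [1970], it is undecidable whether a system of equations of the shapes $a_k=1$, $a_i+a_j=a_k$ and $a_ia_j=a_k$ has an integer solution $a_1,\dots,a_m$. By copying unknowns, we may assume that $i,j,k$ are distinct in each product.

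Let $Q(\bar u,\bar v)$ be the conjunction of the clauses $u_i=0\Rightarrow v_i=0$, for all $i$, and of one clause for each equation:

| Equation | Clause |
|---|---|
| $a_k=1$ | $u_k=1\Rightarrow v_k=1$ |
| $a_i+a_j=a_k$ | $u_i=u_j=u_k=1\Rightarrow v_i+v_j=v_k$ |
| $a_ia_j=a_k$ | $(u_i=u_k=1\land u_j=v_i)\Rightarrow v_j=v_k$ |

An integer matrix $D$ satisfies $Q(\bar z,D\bar z)$ for all $\bar z\in\mathbb Z^m$ exactly when $D$ is diagonal and its diagonal solves the system.

Write $\bar y=(\tau,\bar u,\bar v)$, and define

$$
\begin{aligned}
P(\bar y)&\;\equiv\;\tau\ge2\ \lor\ (\tau=0\land\bar u=\bar0)\ \lor\ (\tau=1\land Q(\bar u,\bar v)),\\
f(\bar y)&\;=\;\langle P\Rightarrow0,\ \lnot P\Rightarrow 0\rangle,\\
\Phi&\;\equiv\;(\bar z=\bar 0\land\tau\ge2)\ \lor\ \big(f(\bar y)=0\land(\bar y=\bar0\lor\bar y=(1,\bar z,\bar0))\big).
\end{aligned}
$$

The hypothesis $\Phi$ is inhabited. We show that $f(\bar y)=0$ has an equational proof exactly when such a matrix $D$ exists.

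Given $D$, we have $\Phi\models P(\tau,\bar u,\bar v+D\bar z)$. So the instance $f(\tau,\bar u,\bar v+D\bar z)=0$ is enabled. Together with $\Phi$ it entails the goal, and Lemma 3.1 applies.

Conversely, suppose that there is an equational proof. Define $J$ over $\mathcal N_{2m+2}$ by giving $\bar y$ the values $\eta_1,\dots,\eta_{2m+1}$ and all other variables the value $0$. Let $f^J$ be $\eta_{2m+2}$ at $\bar y^J$ and $0$ elsewhere. Then $J$ satisfies $\Phi$ and falsifies the goal. By Lemma 3.1 and transfer, it falsifies an enabled instance $f(\bar t)=0$, so $\bar t^J=\bar y^J$. Since $P(\bar y)$ holds in $J$, the enabling guard is $P$. That is, $\Phi\models P(\bar t)$.

Let $\bar t^\circ$ result from $\bar t$ by replacing all outermost calls, and all variables other than $\bar y$ and $\bar z$, with $0$. In $J$, the tuples $\bar t$ and $\bar t^\circ$ differ by multiples of $\eta_{2m+2}$. Linear independence then gives $\bar t^\circ=\bar y+H\bar z$ for an integer matrix $H$.

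Now interpret $f$, and all variables other than $\bar y$ and $\bar z$, as $0$. The second disjunct of $\Phi$ shows that $P(H\bar z)$ and $P((1,\bar z,\bar0)+H\bar z)$ hold for every integer vector $\bar z$. As $P$ implies $\tau\ge0$, the $\tau$-row of $H$ is zero. Then $P(H\bar z)$ forces the $\bar u$-rows to be zero. The remaining rows form a matrix $D$ that satisfies $Q(\bar z,D\bar z)$ for all $\bar z$. ∎
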